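# A One-Estimate Proof of the Consistency of Fuzzy Q-Iteration

Claude

*Autonomous unpublished manuscript*

***Abstract*— Fuzzy Q-iteration approximates the optimal Q-function of a control problem using a fuzzy partition of the states and a finite set of actions. Buşoniu, Ernst, De Schutter, and Babuška proved that, under Lipschitz conditions, its error vanishes as the approximator is refined. The usual proof establishes the regularity of the optimal Q-function, bounds its interpolation error, and transfers this bound to the algorithm. In this paper, these three stages are replaced by a single estimate, which compares the approximate and optimal Q-functions at two different states. The proof needs no regularity lemma and no suboptimality bound. It gives the full theorem, with half the original error constant. An example shows that this constant cannot be reduced.**

## I. Introduction

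Reinforcement learning (RL) seeks controllers that maximize a cumulative reward, usually by computing a value function. When states and actions are continuous, this function has to be approximated. An approximate algorithm is called consistent if its error tends to zero as the approximator becomes finer.

Fuzzy Q-iteration is a model-based algorithm that stores Q-values at finitely many state-action pairs and averages them using membership functions. Its consistency is the main result of Buşoniu *et al.* [1, Proposition 2]. Their proof first shows, by induction along exact Q-iteration and a passage to the limit, that the optimal Q-function is Lipschitz. It then bounds the error made in interpolating this function. Finally, it invokes a suboptimality bound of the kind developed in [2], [3].

The same route, through the regularity of the value function, is standard for related schemes. Examples are piecewise linear interpolation [4], quantized models [5], and nearest-neighbor averaging [6]. In its most economical form, recalled in Section IV, it is the shortest earlier proof that we know. Another route compares exact and approximate trajectories [7], [8]. It requires writing the approximate solution as a return, propagating the error through time, and summing.

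In this paper, we prove consistency with one estimate. We compare the two Q-functions at different states and subtract a penalty proportional to the distance between those states. The Bellman equations then bound the largest penalized difference in terms of itself. This device is not new: it is the *doubling of variables* of Kruzhkov [9], used for approximations of Hamilton–Jacobi equations in [10], [11]. The closest idea in RL is that of bisimulation metrics, which bound value differences between states of one decision process [12] or of two [13]. Our contribution is the observation that, with a suitable linear penalty, this comparison is the entire proof.

Sections II and III describe the problem and the algorithm. Section IV proves consistency and compares the proof with the usual one. Section V shows that the constant is sharp, and Section VI concludes.

## II. Reinforcement Learning

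This section fixes the setting, which is that of [1].

A deterministic Markov decision process has states $x\in X$, actions $u\in U$, dynamics $f:X\times U\to X$, rewards $\rho:X\times U\to\mathbb R$, and a discount factor $\gamma\in[0,1)$. We take $\rho$ to be bounded, which is automatic under the hypotheses of Section IV. For a policy $h:X\to U$, let

$$Q^h(x,u)=\sum_{k=0}^\infty\gamma^k\rho(x_k,u_k)$$

along the trajectory with $(x_0,u_0)=(x,u)$, $x_{k+1}=f(x_k,u_k)$, and $u_k=h(x_k)$ for $k\ge1$. The optimal Q-function $Q^*=\sup_hQ^h$ obeys $\|Q^*\|_\infty\le\|\rho\|_\infty/(1-\gamma)$.

The only result that we take from dynamic programming is the Bellman equation [14, Ch. 1]:

$$Q^*(x,u)=\rho(x,u)+\gamma\sup_{u'\in U}Q^*(f(x,u),u').\tag{1}$$

We also use the elementary fact that, for bounded functions $g$ and $g'$ on the same set,

$$|\sup g-\sup g'|\le\sup|g-g'|.\tag{2}$$

## III. Fuzzy Q-iteration

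This section defines the algorithm and its limit. The sets $X$ and $U$ lie in Euclidean spaces, with norm $\|\cdot\|$. The approximator consists of membership functions $\varphi_1,\dots,\varphi_N:X\to[0,1]$ and discrete actions $u_1,\dots,u_M\in U$.

*Assumption 1:* The membership functions have two properties.

1.1. For every $x\in X$, $\sum_i\varphi_i(x)=1$.

1.2. Each $\varphi_i$ equals $1$ at exactly one state $x_i$, its core.

Let $j(u)$ be the index of a discrete action nearest to $u$, with a fixed rule for ties. A parameter $\theta\in\mathbb R^{N\times M}$ represents the Q-function

$$[F(\theta)](x,u)=\sum_{i=1}^N\varphi_i(x)\,\theta_{i,j(u)}.\tag{3}$$

The update mapping, written $PTF$ in [1], is

$$[G(\theta)]_{i,j}=\rho(x_i,u_j)+\gamma\sup_{u'\in U}[F(\theta)](f(x_i,u_j),u').\tag{4}$$

*Synchronous* fuzzy Q-iteration repeatedly replaces $\theta$ by $G(\theta)$. *Asynchronous* fuzzy Q-iteration repeatedly sweeps through all pairs $(i,j)$, overwriting $\theta_{i,j}$ by $[G(\theta)]_{i,j}$ evaluated at the current $\theta$.

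The following standard fact [1] only serves to identify the output of the algorithm. We include its proof for completeness.

*Proposition 1 (Convergence):* The mapping $G$ has a unique fixed point $\theta^*$, and both versions converge to it from any initial parameter.

*Proof:* Since (3) is a convex combination, (2) gives $\|G(\theta)-G(\theta')\|_\infty\le\gamma\|\theta-\theta'\|_\infty$. Banach's fixed point theorem yields $\theta^*$ and synchronous convergence. Suppose an asynchronous sweep starts with all entries within $c$ of those of $\theta^*$. Each update preserves this property and puts the updated entry within $\gamma c$. The sweep therefore ends with $\|\theta-\theta^*\|_\infty\le\gamma c$. ■

Both versions thus produce the same bounded function $\widehat Q=F(\theta^*)$, and

$$\theta^*_{i,j}=\rho(x_i,u_j)+\gamma\sup_{u'\in U}\widehat Q(f(x_i,u_j),u').\tag{5}$$

## IV. Consistency Analysis

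This section proves the main result under the hypotheses of [1]. The state and action resolutions are

$$\delta_x=\sup_{x\in X}\min_i\|x-x_i\|,\qquad\delta_u=\sup_{u\in U}\min_j\|u-u_j\|.$$

*Assumption 2:* For some finite $\nu>0$, common to all the partitions considered,

$$\sum_{i=1}^N\varphi_i(x)\|x-x_i\|\le\nu\delta_x\quad\text{for all }x\in X.$$

*Assumption 3:* There are constants $L_f,L_\rho\ge0$ with the following properties.

3.1. For all $x,y\in X$ and $u,v\in U$,

$$\begin{aligned}\|f(x,u)-f(y,v)\|&\le L_f(\|x-y\|+\|u-v\|),\\ |\rho(x,u)-\rho(y,v)|&\le L_\rho(\|x-y\|+\|u-v\|).\end{aligned}$$

3.2. $\gamma L_f<1$.

Finite resolutions force $X$ and $U$ to be bounded, so a Lipschitz $\rho$ is indeed bounded. Write

$$\delta=\nu\delta_x+\delta_u,\qquad L=\frac{L_\rho}{1-\gamma L_f},$$

so that $L_\rho+\gamma L_fL=L$.

*Proposition 2 (Consistency):* Under Assumptions 1–3, synchronous and asynchronous fuzzy Q-iteration satisfy

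$$\|F(\theta^*)-Q^*\|_\infty\le\frac{L\delta}{1-\gamma}.\tag{6}$$

In particular, $F(\theta^*)\to Q^*$ uniformly as $\delta_x\to0$ and $\delta_u\to0$.

*Proof:* Define

$$E=\sup_{x,y\in X,\ u\in U}\Big\{|\widehat Q(x,u)-Q^*(y,u)|-L\|x-y\|\Big\}.\tag{7}$$

This is finite because both functions are bounded, and taking $y=x$ shows that $\|\widehat Q-Q^*\|_\infty\le E$.

Fix $x,y,u$, and put $j=j(u)$ and $d_i=\|x_i-y\|+\|u_j-u\|$. Subtract (1), written at $(y,u)$, from (5). The rewards differ by at most $L_\rho d_i$, and the next states are at most $L_fd_i$ apart. Hence, by (2) and (7),

$$|\theta^*_{i,j}-Q^*(y,u)|\le L_\rho d_i+\gamma(E+LL_fd_i)=\gamma E+Ld_i.\tag{8}$$

Average (8) with the weights $\varphi_i(x)$. Since $d_i\le\|x_i-x\|+\|x-y\|+\delta_u$, Assumption 2 gives

$$|\widehat Q(x,u)-Q^*(y,u)|\le\gamma E+L\delta+L\|x-y\|.\tag{9}$$

Thus $E\le\gamma E+L\delta$, which proves (6). ■

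### Comparison with the usual proof

In its shortest form, the usual argument verifies four claims.

- (a) The Bellman update preserves the class of $L$-Lipschitz Q-functions.
- (b) This class is closed and exact Q-iteration converges, so $Q^*$ is $L$-Lipschitz.
- (c) The interpolant $\bar Q$ with parameters $Q^*(x_i,u_j)$ satisfies $\|\bar Q-Q^*\|_\infty\le L\delta$.
- (d) A perturbation bound for fixed points gives $\|\widehat Q-Q^*\|_\infty\le\|\bar Q-Q^*\|_\infty/(1-\gamma)$.

This also yields (6), and constants of the same form appear in [4]. The proof in [1] uses a weaker version of (d) and obtains $2L\delta/(1-\gamma)$.

Inequality (8) takes the same work as (a), and the averaging in (9) takes the same work as (c). The two separate fixed-point arguments (b) and (d) are replaced by the last line of the proof. There is no sequence of exact iterates, no invariant function class, and no intermediate function $\bar Q$. The continuity of $Q^*$ is neither established beforehand nor used.

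### Dynamics with an arbitrary Lipschitz constant

Consistency without a restriction such as Assumption 3.2 is known for quantized models [5] and, under further conditions on the membership functions, for fuzzy Q-iteration [15]. The estimate above covers this case too, once the slope of the penalty is allowed to vary.

*Proposition 3:* Under Assumptions 1, 2, and 3.1, $F(\theta^*)\to Q^*$ uniformly as $\delta_x\to0$ and $\delta_u\to0$.

*Proof:* Let $K_0=0$ and $K_{m+1}=L_\rho+\gamma L_fK_m$. Let $E_m$ be the supremum (7) with $K_m$ in place of $L$. The bound in (8) becomes

$$L_\rho d_i+\gamma(E_m+K_mL_fd_i)=\gamma E_m+K_{m+1}d_i,$$

so averaging gives $E_{m+1}\le\gamma E_m+K_{m+1}\delta$.

By (3) and (5), $\|\widehat Q\|_\infty\le\|\rho\|_\infty+\gamma\|\widehat Q\|_\infty$. Therefore $E_0\le2\|\rho\|_\infty/(1-\gamma)$, and for every $m\ge1$,

$$\|\widehat Q-Q^*\|_\infty\le E_m\le\frac{2\gamma^m\|\rho\|_\infty}{1-\gamma}+\delta\sum_{k=1}^mK_k.$$

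The $K_k$ do not depend on the approximator. Let $\delta\to0$ and then $m\to\infty$. ■

### Triangular fuzzy partitions

Let $X\subset\mathbb R^n$ be a box with a rectangular grid of cores, not necessarily equidistant. Let the $\varphi_i$ be products of triangular membership functions, that is, the weights of multilinear interpolation. For equidistant grids, [1] verifies Assumption 2 with $\nu=2^{n+1}$. In fact, $\nu=1$ always suffices.

Suppose $x$ lies in a cell with side lengths $s_d$ and has relative coordinates $t_d\in[0,1]$ in that cell. Along axis $d$, the lower corners carry total weight $1-t_d$ and the upper corners carry total weight $t_d$. By the Cauchy–Schwarz inequality,

$$\Big(\sum_i\varphi_i(x)\|x-x_i\|\Big)^2\le\sum_i\varphi_i(x)\|x-x_i\|^2=\sum_{d=1}^nt_d(1-t_d)s_d^2\le\sum_{d=1}^n\frac{s_d^2}{4}.$$

The center of the cell differs from every core by at least $s_d/2$ along each axis $d$. The last sum is therefore at most $\delta_x^2$.

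## V. Analytical Study

This section uses an exactly solvable problem to show that the constant in (6) is sharp. For $\lambda\in(0,1)$ and $a=(1-\lambda)/\lambda$, take

$$X=[0,1],\quad U=[0,a],\quad f(x,u)=\lambda(x+u),\quad\rho(x,u)=-(x+u).$$

Then $L_\rho=1$, $L_f=\lambda$, and $L=1/(1-\gamma\lambda)$. The zero action is always optimal, so $Q^*(x,u)=-L(x+u)$.

Use any triangular partition, together with the actions $u_j=ja/M$ for $j=1,\dots,M$. Then $\nu=1$ and $\delta_u=u_1$. Triangular partitions reproduce affine functions. Hence, for $\theta_{i,j}=-L(x_i+u_j)-c$, the update (4) gives

$$[G(\theta)]_{i,j}=-L(x_i+u_j)-\gamma(L\delta_u+c).$$

This parameter is the fixed point when $c=\gamma L\delta_u/(1-\gamma)$. Since $j(0)=1$,

$$Q^*(x,0)-\widehat Q(x,0)=L\delta_u+c=\frac{L\delta_u}{1-\gamma}.\tag{10}$$

### Discussion

Here the bound (6) equals $L(\delta_x+\delta_u)/(1-\gamma)$. Its ratio to (10) tends to $1$ as the state partition is refined with $M$ fixed. The right-hand side of (6) therefore cannot be multiplied by any universal factor smaller than $1$.

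## VI. Conclusions and Future Work

The consistency theorem of [1] was derived from the single inequality $E\le\gamma E+L\delta$, where $E$ is a penalized difference of Q-values at two states. The proof covers both versions of fuzzy Q-iteration and gives a sharp constant. Iterating the same estimate removes the restriction $\gamma L_f<1$.

The penalty used here treats all directions of the state space alike. It would be useful to know whether penalties adapted to the dynamics give better bounds for nonuniform partitions, and whether they can guide the placement of the cores.
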